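# Recurrence and State in Compressed Looped Transformers: A Memory-Budget Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A compressed looped Transformer rereads a fixed input and carries a small recurrent state between iterations. Zhang (2026) showed that such a loop is a small-space machine, and predicted that extra iterations cannot make up for a state that is too small for the task. Ordinary communication lower bounds cannot confirm this prediction, because they leave open that half the state merely costs twice the iterations.

We prove an unconditional threshold. The task is pointer chasing with $k$ interacting chains and a one-bit answer. A loop with $O(k\log n)$ bits of state solves it in $T_0=n^{\Theta(1)}$ iterations. If the state is smaller by a sufficiently large constant factor, then $T_0\cdot 2^{\Omega(\sqrt{\log n})}$ iterations are needed to gain any constant advantage over guessing. More generally, shrinking the state by a large factor $G$ raises the product of state and iterations by $2^{\Omega(\sqrt{\log n\,\log G})}$. This holds at budgets ranging from logarithmic to a fixed power of $n$.

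The lower bound covers dense log-precision softmax attention and arbitrary non-uniform weights. It follows from a communication–space trade-off for an explicit Boolean function.

## 1 Introduction

A looped Transformer can be given more iterations, or more state to carry between them. Both are explicit parameters of the compressed latent loop of Zhang (2026), in which a few recurrent slots attend to a read-only input. Zhang simulates a loop with $M$ bits of state and $T$ iterations in space $O(M+\log n+\log T)$. Assuming $\mathsf P\not\subseteq\mathsf{DSPACE}(\mathrm{polylog}\,n)$, it follows that polylogarithmic state and quasi-polynomially many iterations do not suffice for $\mathsf P$-complete problems.

That work also makes a finer prediction: a task has a working-memory demand, and recurrence does not compensate for a state below it. Experiments with $k$ pointer chains support this, as accuracy collapses with fewer than $k$ slots. Lower bounds for explicit tasks are left open, as are the budgets between polylogarithmic and linear.

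We ask whether such a threshold can be proved. The usual method converts a loop into a two-party protocol and bounds its rounds or its communication. Suppose, however, that a task is solved with state $M_0$ in $T_0$ iterations. Players who remember their conversation can then solve it with $O(T_0M_0/M)$ messages of $M$ bits, by splitting long messages into short ones. The usual method therefore cannot rule out a one-for-one exchange of state for iterations. To prove a threshold, one must use the fact that the loop forgets.

We write $n$ for the input length, $s$ for the number of slots, $d$ for the width, $p$ for the precision and $T$ for the number of iterations. The budget of a loop is $M=sdp$. Our task follows $k$ pointers through $h=n^{\Theta(1)}$ layers of tables, and the pointers together occupy $\kappa=\Theta(k\log n)$ bits. Logarithms are binary.

A loop with budget $O(\kappa)$ solves the task in $O(h\log n)$ iterations. Our main result is that, for a constant $c>0$, every loop that solves it with budget $M\le c\kappa$ satisfies

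$$
TM\;\ge\;h\kappa\cdot 2^{\,c\sqrt{\log n\,\log(\kappa/M)}}.
$$

Both sides of this comparison are compressed loops with the same access to the input, so the gap is due to the budget alone.

We make three contributions:

- We prove a constant-factor memory threshold for compressed softmax loops, without complexity assumptions, for budgets from $\Theta(\log n)$ to $n^{\Omega(1)}$.
- We show that state and iterations have no polynomial exchange rate. At polylogarithmic budgets, a constant-factor loss of state costs a factor in iterations that exceeds every power of the budget.
- We give a multiscale argument for communication–space trade-offs that applies to a one-bit answer.

Section 2 discusses earlier work, and Section 3 defines the models and the task. Section 4 states the results, whose full proofs are in Appendices B–E. Section 5 describes what remains open.

## 2 Related work

**Loops over a read-only input.** The closest lower bounds are those of Xie et al. (2026), for loops whose input keys and values are frozen. They reduce a loop to a communication protocol, as Sanford et al. (2023) did for an attention layer. They deduce that pointer chasing needs one iteration per hop, using Nisan and Wigderson (1993), and that set disjointness needs linear total bandwidth. These bounds also hold for players with unlimited memory, so they are subject to the limitation described above. Our Lemma 4.2 is a version of the same reduction that records the size of the persistent state.

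**Communication–space trade-offs.** Lam et al. (1992) and Beame et al. (1994) studied communication between players with bounded memory. Further trade-offs are due to Klauck (2004) and Klauck et al. (2007). Their method for general protocols follows Borodin and Cook (1982): cut the computation into slices, and show that each slice produces few outputs. This gives nothing for a single output bit.

Brody et al. (2013) and Arunachalam and Podder (2020) study the memory needed when communication is unlimited. The latter ask for an explicit function requiring messages of $C\log n$ bits for some $C>1$. Our bound applies to much larger states but concerns the length of the protocol, so it does not answer that question.

**Pebbling.** Much steeper trade-offs are known for pebble games (Lengauer and Tarjan, 1982), and pebbling bounds transfer to algorithms that query random tables one cell at a time (Dziembowski et al., 2011). The transfer locates the moment at which a particular cell is read. A softmax head can aggregate the whole input, so that moment need not exist. A cell may be determined by many readouts jointly while each readout says almost nothing about it.

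**Techniques.** Our layer map is simple tabulation hashing (see Pătraşcu and Thorup, 2012). Lemma D.1 uses a moment argument of the kind used for two-source extractors (Raz, 2005). Lemma D.2(c) is a tail-bound version of the chain-rule argument that bounds share sizes in secret sharing (Blundo et al., 1997; Csirmaz, 1997). We pay for a union bound by finding two rare events at a smaller scale, a standard device in multiscale analysis (von Dreifus and Klein, 1989). We prove all the forms that we need.

## 3 Models and memory accounting

We use Zhang's compressed loop, with the arithmetic conventions recalled in Appendix A.

**Definition 3.1 (Compressed latent loop).** A $\mathrm{CLL}[s,d,p,T]$ has $s$ slots, each holding $d$ numbers at precision $p$. From a fixed initial state it applies a block $T$ times and decodes the final state. The block has a constant number of attention and multi-layer-perceptron (MLP) sublayers. Slots attend to the input and to each other. The key and value of an input position depend only on its symbol, its index and the parameters.

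Zhang also permits an initial state computed from the input in small space. We exclude this option, since such an initialiser could run an entire algorithm before any iteration is counted.

Independent pointer chains can be followed in batches when only the sum of their endpoints is wanted. We therefore let the chains interact.

**Definition 3.2 (Coupled pointer chasing).** Let $w\ge32$ and $k$ be powers of two, and put

$$
K=2^w,\qquad h=K^{1/32},\qquad \kappa=kw,\qquad Y=\mathbb Z_K^{\,k}.
$$

We require $k\le h$. An input $F=(F_1,\dots,F_h)$ consists of $h$ layers. Layer $F_j$ consists of $k$ tables $f_{j,i}:\mathbb Z_K\to Y$, and acts on $y\in Y$ by

$$
F_j(y)=\sum_{i=1}^k f_{j,i}(y[i]).
$$

Set $y_0=0$ and $y_j=F_j(y_{j-1})$. The answer is $1$ if $y_h[1]\in\{K/2,\dots,K-1\}$, and $0$ otherwise.

The tables are written in binary, with the odd layers before the even layers. Thus $n=hkK\kappa$, and $h^{33}\le n\le h^{36}$ for large $w$. Asymptotic statements refer to $w\to\infty$ and are uniform in $k$. *Accuracy* means the probability of a correct answer on a uniformly random input.

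For the lower bound, Alice holds the odd layers and Bob holds the even layers.

**Definition 3.3 (Looped protocol).** A looped protocol with budget $M$ has states $z_t\in\{0,1\}^M$, where $z_0$ is fixed. In iteration $t$, the players run a deterministic protocol of at most $M$ bits, which may depend arbitrarily on $(t,z_{t-1})$. The state $z_t$ is a function of $t$, $z_{t-1}$ and that iteration's transcript. The answer is a function of $z_T$.

The players have unlimited computing power and can reread their own inputs freely. They retain nothing else between iterations except $z_t$.

## 4 Iteration bounds and the memory-budget threshold

We first construct fast loops with a sufficient budget. We then bound the progress of protocols with a smaller budget, and finally compare the two.

### 4.1 A sufficient budget gives a fast loop

**Proposition 4.1 (Fast loops).** Coupled pointer chasing is solved on every input by logspace-uniform loops with $p=\Theta(\log n)$, $p\ge\log n$, and either of the following shapes:

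- (a) $s=1$, $d=\Theta(k)$ and $T=\Theta(h\log n)$;
- (b) $s=k$, $d=O(1)$ and $T=h\kappa$.

Both have budget $\Theta(\kappa)$.

*Proof intuition.* Both loops store the current pointers. In (a), one head selects the $k$ addressed cells and sums them. In (b), each slot maintains one pointer and reads its summands bit by bit. Appendix B gives the constructions.

### 4.2 Small-state protocols advance slowly

**Lemma 4.2 (Loops give looped protocols).** A $\mathrm{CLL}[s,d,p,T]$ with $p\ge\log n$ and $s\le n$ is simulated exactly by a looped protocol with $T$ iterations and budget $C_0sdp$. The integer $C_0\ge1$ depends only on the number of sublayers.

*Proof intuition.* Alice starts each attention sum on her half of the input, and Bob finishes it. Appendix C gives the details.

**Theorem 4.3 (Communication–space trade-off).** Let $w$ be sufficiently large. Let $M\ge\log n$, $r\ge16$ and $m\ge1$ be integers with

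$$
rM\le\kappa/256,\qquad r^{(m+1)(m+2)}<h.
$$

Every looped protocol with budget $M$ and

$$
T\le\frac{h\kappa}{64M}\Big(\frac r8\Big)^m
$$

has accuracy at most $1/2+h^{-1/2}$ on coupled pointer chasing.

The factor $h\kappa/M$ is the number of iterations needed just to transmit all the pointers. The factor $(r/8)^m$ is the additional cost of forgetting them.

*Proof intuition.* Stretches of a run can be replayed separately from their starting states. The layers revealed by a few such stretches form an initial interval, because a short transcript is unlikely to determine a table entry whose address it leaves unpredictable. Call the end of this interval the frontier.

Cut a long stretch into $r$ blocks and replay them side by side. Suppose several blocks are often able to advance the frontier. Then one short piece of a block is useful at many different layers, as the other blocks move the frontier along. Its transcript is too short for that. So typically only one block is useful at a time, and some piece advances the frontier about $r$ times faster than the whole stretch. Repeating this at $m$ scales gives a piece that reveals more than it communicates.

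The starting states depend on the input, which costs a union bound at every scale. We find two fast pieces, and the square of their probability bound absorbs this cost. As a result, the condition on $M$ does not depend on $m$. The full proof is in Appendix D.

### 4.3 The threshold

**Theorem 4.4 (Memory-budget threshold).** Fix the number of sublayers in a block. There is a constant $c>0$ such that the following holds for all sufficiently large $w$. If a $\mathrm{CLL}[s,d,p,T]$ with $p\ge\log n$ and $M=sdp\le c\kappa$ has accuracy greater than $1/2+h^{-1/2}$ on coupled pointer chasing, then

$$
TM\;\ge\;h\kappa\cdot2^{\,c\sqrt{\log n\,\log(\kappa/M)}}.
$$

The loop may be non-uniform or randomised, and its weights may change between iterations. For $p<\log n$, the same statement holds with $M=sd\lceil\log n\rceil$.

**Corollary 4.5 (State and iterations are not interchangeable).** Let $M_0$ and $T_0$ be the budget and iteration count in Proposition 4.1(a). There is a constant $G_0$ such that loops with $p\ge\log n$ and accuracy at least $2/3$ satisfy the following.

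1. If $M=M_0/G$ with $G\ge G_0$, then $TM\ge T_0M_0\cdot2^{\Omega(\sqrt{\log n\,\log G})}$.
2. If $k=\mathrm{polylog}(n)$ and $M\le M_0/G_0$, then $T\ge T_0\cdot M_0^{\,\omega(1)}$.
3. Let $k=2^{o(\sqrt{\log n})}$, and keep the width and precision of Proposition 4.1(b). Then $k$ slots suffice with $h\kappa$ iterations, while at most $k/G_0$ slots require $h\kappa\cdot2^{\Omega(\sqrt{\log n})}$ iterations.

Appendix E derives both statements. Part 3 proves, for coupled chains, a slot threshold at $s=\Theta(k)$ of the kind suggested by Zhang's experiment.

## 5 Discussion and limitations

The product $TM$ is the total state carried over a run. Below the threshold, this product is larger than that of the fast loop by more than any polylogarithmic factor. Compressing the state therefore forces the loop to carry more state in total. This is a limit on capacity and does not depend on how the loop is trained.

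The result also applies to ordinary space-bounded communication. Suppose each player retains $S\ge\log n$ private bits between transmissions. Let them exchange their memories after every $S$ communicated bits. This gives a looped protocol with budget $O(S)$ and constant-factor overhead. Coupled pointer chasing therefore has communication $O(h\kappa)$ with space $O(\kappa)$, but requires $h\kappa\cdot2^{\Omega(\sqrt{\log n})}$ when the space is a sufficiently small constant fraction of $\kappa$.

**Limitations and next steps.** We locate the threshold only up to a constant factor, and we have not optimised any constants. The theorem says nothing at the sizes used in Zhang's experiments. It also does not cover an encoder that mixes the whole input before the loop starts.

For a constant-factor loss of state, the slowdown we prove is superpolylogarithmic but subpolynomial in $n$. We know no matching algorithm, and the true cost may be far larger. In particular, we do not exclude all polynomial iteration counts, so the complexity assumption in Zhang's separation from chain-of-thought remains. The next target is a slowdown of $n^{\Omega(1)}$ from a constant-factor loss of state.

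## A Computational conventions

- Activations lie in $\{a2^{-p}:a\in\mathbb Z,\ |a|\le2^{2p}\}$, so each takes $O(p)$ bits.
- A head computes the maximum logit, then the sum of the shifted exponentials, and then the weighted sum of values. The normaliser takes $O(p+\log(n+s))$ bits. Sums run over the input in increasing order and then over the slots, as in Zhang (2026).
- The lower bound allows any deterministic rounding, and arbitrary normalisations, MLPs and decoders. It does not assume that addition is associative.
- The constructions use ReLU MLPs, residual connections and no normalisation. Representable results are computed exactly, and other results are rounded to nearest or towards zero.

## B Proof of Proposition 4.1

Let $v$ be a number with $|v|\le N$, let $e$ be a bit, and let $z$ be an integer. Then

$$
ev=\mathrm{ReLU}(v-N(1-e))-\mathrm{ReLU}(-v-N(1-e)),
$$

$$
\mathbf 1[z\ge0]=\mathrm{ReLU}(z+1)-\mathrm{ReLU}(z).
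$$

A residual sublayer can clear a register by adding $\mathrm{ReLU}(-v)-\mathrm{ReLU}(v)$. Hence constantly many sublayers of constant width perform any fixed sequence of integer affine maps, comparisons and conditional assignments.

All numbers below have magnitude $\mathrm{poly}(n)$. We take $p$ to be a sufficiently large constant multiple of $w$, and $d$ to be a power of four. Each attention sublayer has one head. Its scores will be integers, and we scale the query so that each logit is $2p$ times the score. The shifted exponential is then $1$ at positions of maximum score and rounds to $0$ elsewhere.

**Construction (a).** The slot holds vectors $a,q,v\in\mathbb Z^k$, a layer counter $j$, a phase counter, the constant $1$, and $O(k)$ scratch registers. At the start of layer $j\ge1$ we maintain $a=y_{j-1}$ and $q[i]=a[i]^2$.

Consider the input position holding the bit $e$ of weight $2^\beta$ in coordinate $u$ of $f_{j',i}(\alpha)$. Give it the score

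$$
2jj'-j'^2+2\alpha\,a[i]-\alpha^2-q[i]
=j^2-(j-j')^2-(a[i]-\alpha)^2 .
$$

This is an inner product of $(a,q,j,1)$ with a key depending only on the position. Its value is $k^2w\,2^\beta e$ in coordinate $u$ and zero elsewhere. The slot's own key and value are zero.

The maximum score is $j^2\ge1$. It is attained exactly at the $k^2w$ bits of the addressed cells. Since $k^2w$ is a power of two, the attention weights are exact. The readout is therefore the integer vector $\sum_i f_{j,i}(a[i])$, whose entries are less than $kK$. Store it in $v$, clear $a$ and $q$, and increment $j$.

The next $w+\log k$ iterations discard the readout and extract the bits of $v$, most significant first. In each coordinate they perform

$$
e\leftarrow\mathbf 1[v\ge kK/2],\qquad v\leftarrow2v-ekK.
$$

The last $w$ of them also perform $(a,q)\leftarrow(2a+e,\;4q+4ea+e)$. This reduces the sum modulo $K$ and restores the invariant. Each layer takes $1+w+\log k=\Theta(\log n)$ iterations.

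**Construction (b).** Give input position $\iota\in\{1,\dots,n\}$ the key $(\iota,\iota^2)$. Give slot $u\in\{1,\dots,k\}$ the same key with $\iota=n+u$, stored in its initial state. The query $(2g,-1)$ has score $g^2-(g-\iota)^2$. It therefore fetches the value at index $g$, which is an input bit or a slot's pointer.

Slot $u$ stores $u$, the pointer $y_{j-1}[u]$, an accumulator, a partially read word, counters $i$ and $\beta$, and the offset of layer $j$ in the input. In each iteration it fetches the pointer $\alpha$ from slot $i$. It then fetches bit $\beta$ of $f_{j,i}(\alpha)[u]$, whose position is an affine function of these registers, and appends the bit to the word.

After $w$ bits, it adds the word to the accumulator modulo $K$, clears the word and advances $i$. After $k$ words, all slots replace their pointers by their accumulators and reset the accumulators and counters. The offset changes by $n/2$ after an odd layer and by $n/h-n/2$ after an even layer. Each layer takes $kw=\kappa$ iterations.

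In both constructions, the decoder compares the first pointer with $K/2$. All parameters are logspace-computable. ∎

## C Proof of Lemma 4.2

The protocol state encodes the slots. Suppose both players know the slots before a sublayer. They can evaluate an MLP sublayer without communication.

For an attention sublayer, both know all the queries. Alice holds a prefix of the input and Bob holds the rest. For every slot and head, they make three exchanges:

1. Alice sends her maximum logit, and Bob returns the overall maximum.
2. Alice sends her running normaliser. Bob continues the sum over his positions and the slots, and returns it.
3. Alice sends her running weighted sum of values. Bob continues it in the same way and returns it.

All operations occur in their original order, so the simulation is exact. There are at most $d$ heads, and $\log(n+s)=O(p)$. Hence the exchanges use $O(sdp)$ bits, after which both players know the new slots. Summing over the sublayers proves the lemma. If $p<\log n$, the same count gives $O(sd\log n)$ bits. ∎

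## D Proof of Theorem 4.3

Fix a looped protocol and parameters as in the theorem. Put

$$
B=h^{7/2},\qquad \tau=h^4,\qquad \varepsilon=2^{-\kappa/32}.
$$

Then $\tau^k=2^{\kappa/8}$ and $2^{B/\tau}\le1+h^{-1/2}\le2$. The hypotheses also give $\kappa\ge4096\log n$ and $r<h\le2^{M/33}$.

### D.1 Known and hidden layers

Let $\mathcal U$ be the set of all inputs. A *rectangle* is a nonempty product of a set of Alice's inputs and a set of Bob's inputs. An *observation* $\pi$ is a partition of $\mathcal U$ into rectangles. Write $\pi[F]$ for the part containing $F$ and $|\pi|$ for the number of parts. The common refinement of two observations is an observation.

A *segment* of length $L$ runs $L$ specified consecutive iterations from a specified starting state. That state is a fixed string and need not be the one reached in the actual run. The transcript of a segment $\sigma$ defines an observation, also denoted $\sigma$, with $|\sigma|\le2^{LM}$.

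Suppose $\sigma$ is cut into consecutive segments $\sigma_1,\sigma_2,\dots$, each starting from the state that $\sigma$ reaches there on input $F$. Then

$$
\sigma[F]=\sigma_1[F]\cap\sigma_2[F]\cap\cdots . \tag{1}
$$

This follows by induction, since an input with the same transcript so far reaches the same state.

Let $C$ be a set of inputs containing $F$. Write $C_{<j}$ for the set of inputs in $C$ that agree with $F$ on layers $1,\dots,j-1$. If $C$ is a rectangle, so is $C_{<j}$. Let $P_j(C)$ be the fraction of inputs in $C_{<j}$ that have the same $y_j$ as $F$. We say that

- layer $j$ is **known** in $C$ if $P_j(C)>2^{-\kappa/4}$;
- layer $j$ is **hidden** in $C$ if $P_j(C)\le2^{-\kappa/2}$;
- $C$ is **large** at $j$ if $|C_{<j}|\ge2^{-B}|\mathcal U_{<j}|$.

For a given $C$, these notions depend only on layers $1,\dots,j$ of $F$. A hidden layer is not known, and largeness passes to supersets. Every layer is hidden in $\mathcal U$, because $P_j(\mathcal U)=2^{-\kappa}$.

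**Lemma D.1 (One hop).** Let $j<h$. Let $C$ be a rectangle on which layers $1,\dots,j-1$ are constant and which is large at $j$. For each $y\in Y$, fix $H_y\subseteq Y$ with $|H_y|\le\rho\,2^\kappa$. For uniform $F\in C$,

$$
\Pr\big[\,j\text{ is not known in }C\text{ and }y_{j+1}\in H_{y_j}\big]\le2^{B/\tau}\big(\rho+2^{-\kappa/8}\big).
$$

*Proof.* On $C$, the value $y_j$ is a function of $F_j$. The layers $F_j$ and $F_{j+1}$ are independent, since they belong to different players.

Let $\mu(y)=\Pr[y_j=y]$ when this probability is at most $2^{-\kappa/4}$, and let $\mu(y)=0$ otherwise. For a layer $g$, put

$$
\varphi(g)=\sum_y\mu(y)\,\mathbf 1[g(y)\in H_y].
$$

The probability in the lemma is $\mathbb E\,\varphi(F_{j+1})$.

First take $g$ uniform. In a sequence $y^1,\dots,y^\tau$, call $y^a$ *fresh* if some coordinate of it differs from the same coordinate of every earlier term. In that case $g(y^a)$ includes a table entry that no earlier term uses. It is then uniform and independent of $g(y^1),\dots,g(y^{a-1})$. Consequently

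$$
\mathbb E_g\,\varphi(g)^\tau\le\sum_{y^1,\dots,y^\tau}\mu(y^1)\cdots\mu(y^\tau)\,\rho^{\#\{a:\;y^a\text{ is fresh}\}} .
$$

Given the earlier terms, at most $\tau^k$ values are not fresh. Their total $\mu$-mass is at most $\tau^k2^{-\kappa/4}=2^{-\kappa/8}$. Summing from the last term to the first gives $\mathbb E_g\,\varphi(g)^\tau\le(\rho+2^{-\kappa/8})^\tau$.

By largeness, the law of $F_{j+1}$ is pointwise at most $2^B$ times the uniform law. Jensen's inequality now gives

$$
\mathbb E\,\varphi(F_{j+1})\le\big(2^B\,\mathbb E_g\,\varphi(g)^\tau\big)^{1/\tau}\le2^{B/\tau}\big(\rho+2^{-\kappa/8}\big).\qquad∎
$$

The next lemma bounds three kinds of exception. Outside them, layers become known in order, a known layer does not become hidden, and a short transcript helps with only a few layers.

**Lemma D.2 (Order, persistence and capacity).** Let $F$ be uniform in a rectangle $R$. All observations and layer indices below are fixed in advance.

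(a) Let $\pi$ be an observation and let $j<h$. The probability that $R\cap\pi[F]$ is large at $j$, with $j$ not known and $j+1$ not hidden in it, is at most $4\cdot2^{-\kappa/8}$.

(b) Let $\pi'$ refine $\pi$. The probability that $j$ is known in $R\cap\pi[F]$ and hidden in $R\cap\pi'[F]$ is at most $2^{-\kappa/4}$.

(c) Let $\pi_1,\dots,\pi_u$ be observations, each refining or equal to the previous one. Let $j_1<\dots<j_u$, and let $\sigma$ be an observation. Consider the event that, for every $a$, layer $j_a$ is hidden in $R\cap\pi_a[F]$ and known in $R\cap\pi_a[F]\cap\sigma[F]$. Its probability is at most $|\sigma|\,2^{-u\kappa/4}$.

*Proof.* (a) Condition on the rectangle $C=(R\cap\pi[F])_{<j}$, which we may assume is large at $j$. Let

$$
H_y=\Big\{v:\Pr_{F'\in C}[F'_{j+1}(y)=v]>2^{-\kappa/2}\Big\}.
$$

Then $|H_y|\le2^{\kappa/2}$. Since $F_j$ and $F_{j+1}$ are independent on $C$, layer $j+1$ fails to be hidden exactly when $y_{j+1}\in H_{y_j}$. Apply Lemma D.1 with $\rho=2^{-\kappa/2}$.

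(b) Given $\pi[F]$ and the layers before $j$, at most $2^{\kappa/4}$ values of $y_j$ make $j$ known. Now condition also on $\pi'[F]$. Each of these values that makes $j$ hidden has probability at most $2^{-\kappa/2}$.

(c) Let $\mathcal G_a$ be the information consisting of $\pi_a[F]$ and the layers before $j_a$. Let $\mathcal G'_a$ also include $y_{j_a}$. Since $j_a<j_{a+1}$, we have $\mathcal G_a\subseteq\mathcal G'_a\subseteq\mathcal G_{a+1}$.

Fix a part $A$ of $\sigma$, and put

$$
Q_a=\Pr[F\in A\mid\mathcal G_a],\qquad Q'_a=\Pr[F\in A\mid\mathcal G'_a],\qquad
V_a=\frac{Q'_1\cdots Q'_{a-1}}{Q_1\cdots Q_a}.
$$

Set $V_a=0$ if its denominator vanishes, which cannot happen when $F\in A$. The variable $V_a$ is determined by $\mathcal G_a$. Hence, for $a\ge2$,

$$
\mathbb E[\mathbf 1_AV_a]=\mathbb E[Q_aV_a]\le\mathbb E[Q'_{a-1}V_{a-1}]=\mathbb E[\mathbf 1_AV_{a-1}].
$$

Also $\mathbb E[\mathbf 1_AV_1]\le1$, so $\mathbb E[\mathbf 1_AV_u]\le1$.

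For $F\in A$, Bayes' rule gives

$$
\frac{Q'_a}{Q_a}=\frac{P_{j_a}(R\cap\pi_a[F]\cap A)}{P_{j_a}(R\cap\pi_a[F])}.
$$

On the event in (c), each ratio exceeds $2^{\kappa/4}$. Since $Q'_u\le1$, this gives $V_u>2^{u\kappa/4}$. Apply Markov's inequality and sum over $A$. ∎

### D.2 An inequality on a grid

The next lemma is purely combinatorial. In its application, $x_i$ counts the pieces replayed from block $i$, and $D(x)$ is the frontier. We order vectors coordinatewise, and write $e_i$ for a unit vector and $\mathbf 1$ for the all-ones vector.

**Lemma D.3 (Grid inequality).** Let $D:\{0,\dots,\Gamma\}^r\to\mathbb Z$ be nondecreasing, and let $\Delta\ge1$. For $x_i<\Gamma$, define the possibly empty interval

$$
N_i(x)=\{j\in\mathbb Z:\;D(x)+2\le j\le D(x+e_i)-1\}.
$$

Assume the following.

1. If $x+e_i\le x'$, then at most one of $N_i(x)$ and $N_{i'}(x')$ has $\Delta$ or more elements.
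2. For every $i$ and every chain $x^1\le\dots\le x^u$ with constant $i$th coordinate, $\big|\bigcup_aN_i(x^a)\big|\le b$.

Then

$$
D(\Gamma\mathbf 1)-D(0)\le2\Gamma(\Delta+2r)+2r^2b .
$$

*Proof.* Extend $D$ to $\mathbb Z^r$ by clipping each coordinate to $[0,\Gamma]$. Define $N_i$ by the same formula, so that $N_i(x)$ is empty unless $0\le x_i<\Gamma$. Both assumptions continue to hold.

Choose $o$ uniformly in $\{0,\dots,\Gamma-1\}^r$. We follow a path in rounds $\theta=0,\dots,2\Gamma-2$. Round $\theta$ goes from $x=\theta\mathbf 1-o$ to $x+\mathbf 1$ by incrementing coordinates $1,\dots,r$ in order. Along the whole path, $D$ increases by $D(\Gamma\mathbf 1)-D(0)$.

Within a round, put

$$
v_i=e_1+\dots+e_{i-1},\qquad c_i=|N_i(x+v_i)|,\qquad g_i=D(x+v_i)-D(x).
$$

The round increases $D$ by at most $2r+\sum_ic_i$. Since $g_i\ge\max\{0,c_1,\dots,c_{i-1}\}$, the positive parts of $c_i-g_i$ sum to at most $\max_ic_i$. The increase is therefore at most

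$$
2r+\max_ic_i+\sum_i\min(c_i,g_i). \tag{2}
$$

By assumption 1, $\max_ic_i<\Delta$ in all rounds but at most one. In that round it is at most $b$, by assumption 2. So the first two terms of (2) contribute at most $2\Gamma(\Delta+2r)+b$ in total.

For the last term, note that $g_1=0$. Fix $\theta$, an index $i\ge2$, and $o_i,\dots,o_r$. The $\Gamma^{i-1}$ remaining choices of $x$ split into at most $(i-1)\Gamma^{i-2}$ lines in direction $v_i$, because the first point of each line lies on one of $i-1$ faces.

On one such line, write $z^a=z^0+av_i$. The value of $\min(c_i,g_i)$ at $x=z^{a-1}$ is

$$
m_a=\min\big(|N_i(z^a)|,\;D(z^a)-D(z^{a-1})\big).
$$

Let $I_a$ consist of the $m_a$ integers immediately below $D(z^a)+2$. These intervals are disjoint, because $m_a\le D(z^a)-D(z^{a-1})$.

The set $\bigcup_aN_i(z^a)$ has at most $b$ elements, by assumption 2. Extend each of its maximal intervals to the left by its own length. The resulting set has at most $2b$ elements. It contains every $I_a$, because $m_a\le|N_i(z^a)|$. Hence $\sum_am_a\le2b$.

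It follows that $\mathbb E\min(c_i,g_i)\le2b(i-1)/\Gamma$ in each round. Summing over $i$ and over fewer than $2\Gamma$ rounds gives at most $2br(r-1)$. Finally, $b+2br(r-1)\le2r^2b$. ∎

### D.3 From one scale to the next

Let $J\subseteq\{1,\dots,h\}$ be an interval of layers. A segment $\sigma$ **crosses $J$ from $R$** on an input $F\in R$ if, for every $j\in J$:

- layer $j$ is hidden in $R$;
- layer $j$ is known in $R\cap\sigma[F]$;
- $R\cap\sigma[F]$ is large at $j$.

Let $\mathrm{Slow}(L,\Delta)$ be the following statement. For every rectangle $R$, every segment $\sigma$ of length $L$ and every interval $J$ of $\Delta$ layers,

$$
\Pr_{F\in R}[\sigma\text{ crosses }J\text{ from }R]\le\varepsilon .
$$

**Lemma D.4 (Change of scale).** Let $L,\Delta,\Gamma$ be positive integers with

$$
\Delta\ge2r,\qquad \Gamma<h,\qquad 8r^2LM/\kappa\le\Gamma\Delta .
$$

Then $\mathrm{Slow}(L,\Delta)$ implies $\mathrm{Slow}(r\Gamma L,\,8\Gamma\Delta)$.

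*Proof.* Fix $R$, a segment $\sigma$ of length $r\Gamma L$, and an interval $J$ of $8\Gamma\Delta$ layers. Put $b=\lfloor8LM/\kappa\rfloor$. Cut $\sigma$ into $r$ blocks, each consisting of $\Gamma$ pieces of length $L$. On an input $F$, the *true* starting state of a block or piece is the state that $\sigma$ reaches there.

For $x\in\{0,\dots,\Gamma\}^r$ and a tuple $\zeta$ of $r$ states, define an observation $\pi_{\zeta,x}$ as follows. For each $i$, it runs the first $x_i$ pieces of block $i$ from the state $\zeta_i$. If $x\le x'$, then $\pi_{\zeta,x'}$ refines $\pi_{\zeta,x}$.

For a given $F$, let $C(x)=R\cap\pi_{\zeta,x}[F]$, where $\zeta$ is the true tuple. Then $C(0)=R$, and (1) gives $C(\Gamma\mathbf 1)=R\cap\sigma[F]$. It also gives $C(x+e_i)=C(x)\cap\sigma'[F]$, where $\sigma'$ is the next piece of block $i$ with its true starting state.

*Step 1: four exceptional events.* We bound each event by a union bound over all possible starting states and indices. Once these are fixed, so are the observations. Put $\Lambda=2^{2rM}\le2^{\kappa/128}$. The number of ways to choose $\zeta$, two further states, two grid points and four indices in $\{1,\dots,h\}$ is at most

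$$
2^{(r+2)M}h^{2r+4}\le\Lambda .
$$

**(E1)** For some $x$ and $j<h$, the set $C(x)$ is large at $j$, with $j$ not known and $j+1$ not hidden in it.

By Lemma D.2(a), this has probability at most $4\Lambda2^{-\kappa/8}$.

**(E2)** For some $x\le x'$, a layer is known in $C(x)$ and hidden in $C(x')$.

By Lemma D.2(b), this has probability at most $\Lambda2^{-\kappa/4}$.

**(E3)** There are an index $i$, a chain $x^1\le\dots\le x^{b+1}$ with constant $i$th coordinate less than $\Gamma$, and layers $j_1<\dots<j_{b+1}$, such that each $j_a$ is hidden in $C(x^a)$ and known in $C(x^a+e_i)$.

The same piece is added at every point of this chain. There are at most $\Lambda$ choices for $\zeta$, the piece and its starting state, and at most $\Lambda$ choices for each pair $(x^a,j_a)$. Since $LM\le(b+1)\kappa/8$, Lemma D.2(c) bounds the probability by

$$
\Lambda^{b+2}\,2^{LM-(b+1)\kappa/4}\le\Lambda\big(\Lambda2^{-\kappa/8}\big)^{b+1}\le\Lambda^22^{-\kappa/8}.
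$$

**(E4)** There are $x,i,x',i'$ with $x+e_i\le x'$, and intervals $J_1,J_2$ of $\Delta$ layers with $\max J_1<\min J_2$, such that two crossings occur. Piece $x_i+1$ of block $i$ crosses $J_1$ from $C(x)$, and piece $x'_{i'}+1$ of block $i'$ crosses $J_2$ from $C(x')$. Both pieces start from their true states.

Fix the indices, the intervals, $\zeta$ and the two starting states. This defines segments $\sigma_1$ and $\sigma_2$ of length $L$. Let $\pi_1=\pi_{\zeta,x}$, and let $\pi_2$ be the common refinement of $\pi_{\zeta,x'}$ and $\sigma_1$. For $a=1,2$, let $A_a$ be the event that $\sigma_a$ crosses $J_a$ from $R\cap\pi_a[F]$.

When the fixed states are the true ones, (1) shows that these two rectangles are $C(x)$ and $C(x')$. So it suffices to bound $\Pr[A_1\cap A_2]$.

Conditioning on $\pi_1[F]$ and applying $\mathrm{Slow}(L,\Delta)$ gives $\Pr[A_1]\le\varepsilon$. Next condition on the rectangle

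$$
R'=(R\cap\pi_2[F])_{<\min J_2}.
$$

This fixes $\pi_1[F]$, $\sigma_1[F]$ and all layers up to $\max J_1$, so it determines $A_1$. For $j\in J_2$ we have $R'_{<j}=(R\cap\pi_2[F])_{<j}$, and the same holds after intersecting with $\sigma_2[F]$. Thus, on $R'$, the event $A_2$ says exactly that $\sigma_2$ crosses $J_2$ from $R'$. Its conditional probability is at most $\varepsilon$.

Hence $\Pr[A_1\cap A_2]\le\varepsilon^2$, and (E4) has probability at most $\Lambda\varepsilon^2$.

Together, the four events have probability at most

$$
4\Lambda2^{-\kappa/8}+\Lambda2^{-\kappa/4}+\Lambda^22^{-\kappa/8}+\Lambda2^{-\kappa/16}
\le7\cdot2^{-7\kappa/128}\le\varepsilon .
$$

It remains to show that a crossing forces one of them. Suppose that $\sigma$ crosses $J$ from $R$ on $F$, and that none of (E1)–(E4) occurs.

*Step 2: the frontier.* Every $C(x)$ contains $R\cap\sigma[F]$, so it is large at every layer of $J$. Since (E1) fails, a layer of $J$ that is not known in $C(x)$ makes all later layers of $J$ hidden in $C(x)$.

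Let $D(x)$ be the largest layer of $J$ that is known in $C(x')$ for some $x'\le x$. If there is none, put $D(x)=\min J-1$. Then $D$ is nondecreasing, and the crossing gives

$$
D(\Gamma\mathbf 1)-D(0)=|J|=8\Gamma\Delta . \tag{3}
$$

A layer $j\in J$ with $j\ge D(x)+2$ is hidden in $C(x)$, because $j-1$ lies in $J$ and is not known there.

A layer $j\in J$ with $j\le D(x)-1$ is known in $C(x)$. Otherwise layer $D(x)$ would be hidden in $C(x)$ while being known in some $C(x')$ with $x'\le x$, which is (E2).

Consequently every layer of $N_i(x)\subseteq J$ is hidden in $C(x)$ and known in $C(x+e_i)$. The corresponding piece crosses every subinterval of $N_i(x)$ from $C(x)$.

*Step 3: the grid inequality.* If $x+e_i\le x'$, then $N_i(x)$ lies entirely before $N_{i'}(x')$, since $D$ is nondecreasing. If both had at least $\Delta$ elements, (E4) would occur. So assumption 1 of Lemma D.3 holds.

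For assumption 2, take a chain $x^1\le\dots\le x^u$ with constant $i$th coordinate. Assign each layer of $\bigcup_aN_i(x^a)$ to the first $a$ whose interval contains it. The left endpoints of these intervals are nondecreasing, so the assigned index is a nondecreasing function of the layer. Any $b+1$ layers of the union would therefore witness (E3).

Lemma D.3 now applies. Since $\Delta\ge2r$ and $r^2b\le\Gamma\Delta$, it gives

$$
D(\Gamma\mathbf 1)-D(0)\le4\Gamma\Delta+2\Gamma\Delta ,
$$

which contradicts (3). ∎

### D.4 The whole run

Extend the protocol by idle iterations that leave the state unchanged. Put

$$
\Gamma=r^{m+2},\qquad q=\Big\lfloor\frac{\kappa}{8M}\Big\rfloor,\qquad
\Delta_0=\Big\lfloor\frac{h-1}{(8\Gamma)^m}\Big\rfloor ,
$$

and, for $0\le\nu\le m$,

$$
\Delta_\nu=(8\Gamma)^\nu\Delta_0,\qquad L_\nu=(r\Gamma)^\nu q\Delta_0=q\,(r/8)^\nu\Delta_\nu .
$$

We have $2r(8\Gamma)^m\le r^{2+m(m+3)}=r^{(m+1)(m+2)}\le h-1$. Hence $\Gamma<h$, $\Delta_0\ge2r$ and $h/4\le\Delta_m\le h-1$.

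For the base case, apply Lemma D.2(c) with every $\pi_a$ equal to the one-part observation. A segment of length $L_0$ crosses $\Delta_0$ given layers with probability at most

$$
2^{L_0M-\Delta_0\kappa/4}\le2^{-\Delta_0\kappa/8}\le\varepsilon .
$$

So $\mathrm{Slow}(L_0,\Delta_0)$ holds. For $\nu<m$,

$$
8r^2L_\nu M/\kappa\le r^2(r/8)^\nu\Delta_\nu\le\Gamma\Delta_\nu .
$$

Applying Lemma D.4 $m$ times therefore gives $\mathrm{Slow}(L_m,\Delta_m)$.

Since $q\ge\kappa/(16M)$, we have

$$
L_m\ge\frac{h\kappa}{64M}\Big(\frac r8\Big)^m\ge T .
$$

Also $L_mM\le\kappa h^2\le wh^3\le B/2$ for large $w$.

Let $\sigma$ consist of the first $L_m$ iterations, started from $z_0$. Its transcript determines the protocol's answer. For uniform $F\in\mathcal U$, discard the following three events.

1. The set $\sigma[F]$ is not large at some $j$. Given the layers before $j$, there are at most $2^{B/2}$ parts, and each part that is not large has probability below $2^{-B}$. This event has probability at most $h2^{-B/2}$.
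2. The event of Lemma D.2(a), with $R=\mathcal U$ and $\pi=\sigma$, occurs for some $j$. This has probability at most $4h2^{-\kappa/8}$.
3. The segment $\sigma$ crosses $\{1,\dots,\Delta_m\}$ from $\mathcal U$. This has probability at most $\varepsilon$.

Every layer is hidden in $\mathcal U$. So outside events 1 and 3, some layer $j\le\Delta_m\le h-1$ is not known in $\sigma[F]$. Outside event 2 as well, layer $h-1$ is not known in $\sigma[F]$.

Now condition on a rectangle $\sigma[F]_{<h-1}$ that is large at $h-1$. The protocol's answer is constant on it. For every $y$, let $H_y$ be the half of $Y$ consisting of the values of $y_h$ that make this answer correct. Lemma D.1 with $\rho=1/2$ bounds the conditional probability that layer $h-1$ is not known and the answer is correct. The accuracy is therefore at most

$$
\big(1+h^{-1/2}\big)\Big(\frac12+2^{-\kappa/8}\Big)+h2^{-B/2}+4h2^{-\kappa/8}+\varepsilon .
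$$

Since $\kappa\ge4096\log n$, this is at most $1/2+h^{-1/2}$ for large $w$. ∎

## E Proof of Theorem 4.4 and Corollary 4.5

If the loop is randomised, fix its coins so that its accuracy does not decrease. Lemma 4.2, whose proof allows the weights to depend on the iteration, gives a looped protocol with budget $M'=C_0M\ge\log n$. For $p<\log n$, use the last sentence of Appendix C.

Choose $c$ small enough that $M\le c\kappa$ implies both $\kappa/M'\ge4096$ and $\kappa/M'\ge\sqrt{\kappa/M}$. Put

$$
r=\min\Big\{\Big\lfloor\frac{\kappa}{256M'}\Big\rfloor,\;\big\lfloor h^{1/36}\big\rfloor\Big\},\qquad
z=\sqrt{\frac{\log h}{\log r}},\qquad m=\lfloor z\rfloor-2 .
$$

For large $w$ we have $r\ge16$ and $z\ge6$. Hence $m\ge z/2$ and $(m+1)(m+2)<z^2$, so Theorem 4.3 applies. Using $r/8\ge r^{1/4}$, we obtain

$$
T>\frac{h\kappa}{64M'}\,r^{m/4}\ge\frac{h\kappa}{64C_0M}\,2^{\frac18\sqrt{\log h\,\log r}} .
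$$

Since $M'\ge w$, we have $\kappa/M'\le k\le h$. Whichever term defines $r$, it follows that $\log r=\Omega(\log(\kappa/M'))=\Omega(\log(\kappa/M))$. Also $\log h=\Theta(\log n)$. The exponent tends to infinity, so decreasing $c$ absorbs the factor $64C_0$. This proves Theorem 4.4.

For the corollary, Proposition 4.1(a) gives $M_0=\Theta(\kappa)$ and $T_0M_0=\Theta(h\kappa\log n)$. If $M=M_0/G$ and $G_0$ is large enough, then $M\le c\kappa$ and $\log(\kappa/M)=\Theta(\log G)$. The exponential in Theorem 4.4 absorbs the factor $\log n$, which proves part 1.

Part 2 follows because $2^{\Omega(\sqrt{\log n})}$ exceeds every fixed power of $M_0=\mathrm{polylog}(n)$.

In part 3, $dp=\Theta(\log n)$, so $s\le k/G_0$ gives $M\le c\kappa$ for large $G_0$. Since $M=2^{o(\sqrt{\log n})}$, dividing the bound of Theorem 4.4 by $M$ leaves $T\ge h\kappa\cdot2^{\Omega(\sqrt{\log n})}$. ∎
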